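# The Sharp Step-Size Threshold for Meta-Learning from Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning a reward model or a DPO policy across languages means minimizing the MAML objective of a Bradley–Terry loss. For linear models, the existing guarantee requires an inner step size exponentially small in the parameter norm, and it reaches the meta-solution only up to an error floor. We determine the exact range of step sizes for which the problem is tractable. With $K$ inner steps and normalized step size $\gamma$, the meta-objective is convex on every instance if and only if $\gamma\sum_{j=1}^K e^{j\gamma}\le1$. For one step this reads $\gamma\le0.567\ldots$. Below the threshold, we give an algorithm that converges to the exact meta-solution at the minimax rate, using fewer than nine comparisons per iteration in expectation for every $K$. Above the threshold, approximating the meta-solution is NP-hard.

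## 1 Introduction

Lin et al. [1] treat each language as a task and apply model-agnostic meta-learning (MAML) [2] to reward modeling in RLHF and to direct preference optimization (DPO). Their main results, Theorems 4.3 and 4.6, concern first-order MAML (FO-MAML) with one inner step of size $\alpha$. They bound its distance to the meta-solution by $2\alpha\sigma/m_M$, where $\sigma^2$ is the variance of the task gradients and $m_M$ is a strong convexity constant.

Two features limit this guarantee. First, it depends heavily on $\kappa=(1+e^Z)/\nu$, where $Z$ bounds the logits and $\nu$ is the coverage constant. The normalized step $\gamma=4\beta^2\alpha$, with $\beta$ the DPO temperature and $\beta=1$ for RLHF, must be at most $1/(2\kappa)$. Second, the error does not vanish with more data. It is of first order in $\alpha$, as is the distance between the meta-solution and the multitask solution.

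We remove both limitations. The table compares the bounds after $T$ iterations, in the units of [1] and up to absolute constants. The threshold $\gamma_K$ and the factor $c_K$ are defined in (4) and depend on neither the data nor the dimension.

| Result | Inner steps | Step size | Distance to the meta-solution |
|---|---|---|---|
| [1], RLHF | 1 | $\gamma\le 1/(4\kappa)$ | floor $\alpha\sigma\kappa$ |
| [1], DPO | 1 | $\gamma\le 1/(2\kappa)$ | floor $\alpha\sigma\kappa^3/\beta^2$ |
| Theorem 2, Exact-MAML | any $K$ | $\gamma<\gamma_K$ | $\kappa/(\beta c_K\sqrt T)$ |
| Theorem 5, FO-MAML | 1 | $\gamma\le1/6$ | $\kappa/(\beta\sqrt T)+\alpha\sigma\sqrt\kappa$ |

Our contributions, each covering both RLHF and DPO, are these:

- We find the exact convexity threshold $\gamma_K$ and the best constant comparing the meta-Hessian with the multitask Hessian (Theorem 1).
- We prove convergence to the exact meta-solution below the threshold, with a matching lower bound (Theorems 2 and 3).
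- We prove NP-hardness above the threshold, so no efficient algorithm can extend the range unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).
- We reduce the dependence of the FO-MAML floor on $\kappa$ to $\sqrt\kappa$ (Theorem 5).

## 2 Preliminaries

**Linear preference models.** Let $S(z)=1/(1+e^{-z})$ and $\ell(z)=\log(1+e^{-z})$. In [1], a parameter $\phi$ with $\|\phi\|\le B$ incurs the loss $\ell(\beta\phi^\top\Delta\psi-J)$ on a comparison. The feature difference satisfies $\|\Delta\psi\|\le2$. For DPO, $J$ is $\beta$ times the bounded log-ratio of the reference policy. For RLHF, $\beta=1$ and $J=0$.

We normalize by setting
$$\theta=2\beta\phi,\qquad a=\Delta\psi/2,\qquad b=-J,\qquad \gamma=4\beta^2\alpha,\qquad D=2\beta B.$$
A *comparison* is then a pair $\xi=(a,b)\in\mathbb R^d\times\mathbb R$ with $\|a\|\le1$. A *task* $\tau$ is a distribution $\mathcal D^\tau$ on comparisons, with loss
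$$\mathcal L_\tau(\theta)=\mathbb E_{\xi\sim\mathcal D^\tau}\,\ell(a^\top\theta+b).$$
The parameter set is $\Theta=\{\|\theta\|\le D\}$, and $Z=D+\sup|b|$. The coverage assumption of [1] reads $\mathbb E_{\mathcal D^\tau}[aa^\top]\succeq(\nu/4)I$. It forces $\nu\le4/d$, so the step sizes allowed in [1] satisfy $\gamma\le1/d$.

Every RLHF instance is also a DPO instance, with a uniform reference policy.

**Self-concordance.** Write $g$ and $H$ for the gradient and Hessian of a task loss. Then $\|g\|\le1$ and $0\preceq H\preceq I/4$. As observed by Bach [3], $|\ell'''|\le\ell''$, and hence $e^{-|y|}\le\ell''(z+y)/\ell''(z)\le e^{|y|}$. This gives
$$H(\theta+v)\succeq e^{-\|v\|}H(\theta),\qquad \nabla^3\mathcal L_\tau(\theta)[v]\preceq\|v\|\,H(\theta). \tag{1}$$
Integrating, and using $1-e^{-|y|}\ge|y|/(1+|y|)$, gives
$$\big(\ell'(z+y)-\ell'(z)\big)\,y\ \ge\ \ell''(z)\,\frac{y^2}{1+|y|}. \tag{2}$$

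## 3 Meta-learning with exact meta-gradients

Let $U_\tau(\theta)=\theta-\gamma\nabla\mathcal L_\tau(\theta)$. For tasks drawn from a distribution $P_{\rm task}$, the meta-objective and the multitask objective are
$$\mathcal L_M(\theta)=\mathbb E_\tau\,\mathcal L_\tau\big(U_\tau^K(\theta)\big),\qquad \bar{\mathcal L}(\theta)=\mathbb E_\tau\,\mathcal L_\tau(\theta). \tag{3}$$
The case $K=1$ is the objective of [1]. Let $\theta^\star$ minimize $\mathcal L_M$ over $\Theta$. An algorithm may draw tasks, and may draw independent comparisons from a task it has drawn.

### 3.1 Sampling from the adapted model

The adapted parameter $\theta^{(k)}=U_\tau^k(\theta)$ is defined through expectations, and substituting a minibatch estimate for it creates bias. However, the task gradient and Hessian at $\theta^{(k)}$ depend on it only through the probabilities
$$p_k(\xi)=S(-a^\top\theta^{(k)}-b).$$
We simulate a coin with exactly this bias without computing $\theta^{(k)}$. The construction applies the two-coin Bernoulli factory [4] with Poisson coins, recursively along the inner trajectory.

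**Algorithm 1: $\mathrm{Coin}(\xi,k)$**, for fixed $\tau$ and $\theta$, and $\xi=(a,b)$.

1. Draw $Y\sim\mathrm{Bernoulli}(p_0(\xi))$ and $N\sim\mathrm{Poisson}(k\gamma)$.
2. Run $N$ independent trials. In each, draw $j$ uniformly from $\{0,\dots,k-1\}$ and a fresh $\xi'=(a',b')\sim\mathcal D^\tau$. If $\mathrm{Coin}(\xi',j)=1$, the trial *vetoes* with probability $\max\{0,(2Y-1)a^\top a'\}$.
3. If no trial vetoes, return $Y$. Otherwise go back to step 1.

### 3.2 Exact-MAML

**Algorithm 2: Exact-MAML.** Set $\theta_1=0$. For $t=1,\dots,T$, with all coins evaluated at $\theta_t$:

1. Draw $\tau\sim P_{\rm task}$ and $\xi=(a,b)\sim\mathcal D^\tau$. Set $G=-\mathrm{Coin}(\xi,K)\,a$.
2. For $k=K-1,\dots,0$, do the following with probability $\gamma$. Draw a fresh $\xi=(a,b)$ and two independent outputs $Y,Y'$ of $\mathrm{Coin}(\xi,k)$. Set $G\leftarrow G-Y(1-Y')(a^\top G)\,a$.
3. Set $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta_tG)$.

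No matrix is formed. For $K\gamma\le\ln2$, an iteration takes $O(d+K)$ expected operations.

## 4 Theoretical analysis

Define
$$c_K(x)=e^{-Kx}-x\sum_{k=0}^{K-1}e^{-kx}=e^{-Kx}\Big(1-x\sum_{j=1}^Ke^{jx}\Big), \tag{4}$$
and let $\gamma_K$ be its unique positive zero. For $\gamma>0$, we have $c_K(\gamma)\ge0$ exactly when $\gamma\le\gamma_K$. We abbreviate $c_K(\gamma)$ to $c_K$.

The number $\gamma_1=0.567\ldots$ solves $\gamma e^\gamma=1$. Comparing the sum with an integral gives
$$\ln(1+e^{-\gamma_K})\le K\gamma_K\le\ln2,$$
so $K\gamma_K\to\ln2$. Also $c_K\ge1-2K\gamma$.

### 4.1 Curvature of the meta-objective

**Theorem 1.** *Let $K\ge1$.*

*(a) If $\gamma\le\gamma_K$, then for every instance and every $\theta\in\mathbb R^d$,*
$$\nabla^2\mathcal L_M(\theta)\succeq c_K\,\nabla^2\bar{\mathcal L}(\theta).$$

*(b) For every $\gamma>0$ and $c>c_K$, there is an RLHF instance with $d=2$ and $\nu>0$ for which $\mathcal L_M-c\bar{\mathcal L}$ is not convex.*

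*In particular, $\mathcal L_M$ is convex on every instance if and only if $\gamma\le\gamma_K$.*

*Proof.* See Appendix A.

The analysis in [1] bounds the third derivative by a constant, which then has to be dominated by the smallest eigenvalue of the Hessian. We bound it by the Hessian itself, so coverage and the radius play no role.

### 4.2 Convergence below the threshold

Let
$$\Delta(\theta)=\langle\nabla\bar{\mathcal L}(\theta)-\nabla\bar{\mathcal L}(\theta^\star),\,\theta-\theta^\star\rangle.$$

**Assumption 1.** There is $\mu>0$ such that $\Delta(\theta)\ge\mu\|\theta-\theta^\star\|^2$ for all $\theta\in\Theta$.

The assumptions of [1] imply this with $\mu=1/(8\kappa)$, because $\ell''(z)\ge1/(2+2e^{|z|})$. By (2), one may also take $\mu=\lambda_{\min}(\nabla^2\bar{\mathcal L}(\theta^\star))/(1+2D)$ whenever this is positive. That choice involves only the curvature at the solution.

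**Main result.**

**Theorem 2.** *Let $K\ge1$ and $\gamma\le\gamma_K$. Algorithm 2 draws $T$ tasks and fewer than $9T$ comparisons in expectation.*

*(a) If $\gamma<\gamma_K$, Assumption 1 holds and $\eta_t=1/(c_K\mu t)$, then*
$$\mathbb E\|\theta_{T+1}-\theta^\star\|^2\le\frac1{c_K^2\mu^2T}.$$

*(b) Without Assumption 1, if $\eta_t=D/\sqrt T$, the average $\bar\theta$ of $\theta_1,\dots,\theta_T$ satisfies*
$$\mathbb E\,\mathcal L_M(\bar\theta)-\mathcal L_M(\theta^\star)\le D/\sqrt T.$$

*Proof.* See Appendix B.

In the units of [1], part (a) bounds the expected distance by $4\kappa/(\beta c_K\sqrt T)$. No assumption on task variance is needed. For $d\ge2$, the admissible range contains every step size allowed in [1].

**Theorem 3.** *Let $\gamma<\gamma_K$, $d\ge1$ and $b_0\ge0$. Put $\mu=\ell''(b_0)/(ed)$ and let $N\ge\mu^{-2}$. There is a family of instances with $D=1$, $\nu=4/d$ and all offsets $b=-b_0$, satisfying Assumption 1, with the following property. Every algorithm that draws at most $N$ comparisons in expectation on each member has, on some member,*
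$$\mathbb E\|\widehat\theta-\theta^\star\|^2\ge\frac1{5300\,\mu^2N}.$$

*Proof.* See Appendix C.

**Remark.** These instances have $\mu\asymp1/\kappa$, and $b_0=0$ gives RLHF instances. So Theorem 2(a) is minimax optimal in $\mu$ and $N$ up to a factor $O(c_K^{-2})$. This factor is an absolute constant when $K\gamma\le1/4$.

### 4.3 Hardness above the threshold

**Theorem 4.** *Fix $K\ge1$ and a rational $\gamma>\gamma_K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given the finite datasets and task probabilities of an RLHF instance, always returns $\widehat\theta\in\Theta$ with*
$$\mathbb E\,\mathcal L_M(\widehat\theta)-\min_\Theta\mathcal L_M\le d^{-17}.$$
*The same holds for returning a point within expected distance $d^{-17}$ of the set of minimizers. Both statements remain true when restricted to instances with $D=O(\log d)$ and $\kappa\le\mathrm{poly}(d)$.*

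*Proof.* See Appendix D.

For $\gamma\le\gamma_K$, Theorem 2(b) reaches this excess loss in $D^2d^{34}$ iterations. The convexity threshold is therefore also the threshold for polynomial-time solvability.

### 4.4 Convergence of first-order MAML

Theorem 1 also improves the guarantee for the method of [1]. Take $K=1$. FO-MAML computes a task gradient $\widehat g$ from $m$ comparisons, and then a gradient at $\theta-\gamma\widehat g$ from independent comparisons. It may average over any number of tasks and outer comparisons. We project its iterates onto $\Theta$ and return the last one. Let $\sigma_\star^2=\mathbb E_\tau\|\nabla\mathcal L_\tau(\theta^\star)\|^2$.

**Theorem 5.** *If $\gamma\le1/6$ and Assumption 1 holds, then FO-MAML with $\eta_t=4/(\mu t)$ satisfies*
$$\mathbb E\|\theta_{T+1}-\theta^\star\|^2\le\frac{16}{\mu^2T}+\frac{16\gamma^2\sigma_\star^2+8\gamma^4/m^2}{\mu}.$$
*If $\nabla\mathcal L_M(\theta^\star)=0$ and the task-variance assumption of [1] holds, then $\sigma_\star^2\le(\sigma/2\beta)^2/(1-\gamma^2/4)$.*

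*Proof.* See Appendix E.

**Remark.** For an interior meta-solution and the inner batch size $m=\beta/\sigma$ of [1], the floor is $O(\alpha\sigma\sqrt\kappa)$ in the original units. The range $\gamma\le1/6$ contains that of [1] when $d\ge6$.

## 5 Related work

The closest work is [1], whose setting we adopt. Finn et al. [5] proved convexity of the one-step MAML objective for strongly convex losses, with a step size at most proportional to the strong convexity constant. Fallah et al. [6] bounded the stationarity floor of FO-MAML and removed it with a Hessian-free method that uses large batches. Ji et al. [7] proved stationarity guarantees for several inner steps, and Beikmohammadi et al. [8] showed that the floor is real in reinforcement learning. For the Moreau-envelope objective, which differs from (3), Mishchenko et al. [9] obtained a squared FO-MAML radius with a single factor $1/\mu$, as in Theorem 5. Chayti and Jaggi [10] give a convergent first-order method for a bilevel variant.

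Removing the bias of a nested gradient is not new in itself. Multilevel Monte Carlo does so for general smooth problems [11, 12, 13]. Our estimator exploits the logistic link to obtain an almost-sure norm bound of one and an expected cost below nine, uniformly in $K$. Its building blocks come from the literature on Bernoulli factories [4, 14]. We also use self-concordance [3], the standard analysis of projected stochastic gradient descent [15], Assouad's method [16] and the Motzkin–Straus theorem [17].

## 6 Conclusion

For linear rewards and log-linear policies, the condition $\gamma\sum_{j\le K}e^{j\gamma}\le1$ separates convex, efficiently solvable preference meta-learning from an NP-hard problem. Strictly below the threshold, the exact meta-solution can be learned at the minimax rate. The threshold is a worst-case statement, and particular datasets may tolerate larger steps. As in [1], the objective uses population gradients in the inner loop. We have not determined the threshold for the objective defined by finite adaptation batches.

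# Appendix

## A Curvature of the meta-objective

### A.1 Proof of Theorem 1

**Part (a).** It suffices to treat one task and then average. Put $F_0=\mathcal L_\tau$ and $F_{k+1}=F_k\circ U$. The numbers $c_k=c_k(\gamma)$ satisfy $c_0=1$ and $c_{k+1}=e^{-\gamma}c_k-\gamma$. Since $c_K\ge0$, we have $c_k\in[0,1]$ for all $k\le K$, and $\gamma<1$.

We prove by induction on $k\le K$ that, for all $\theta$,
$$\|\nabla F_k(\theta)\|\le\|g(\theta)\|,\qquad\nabla^2F_k(\theta)\succeq c_kH(\theta). \tag{5}$$
The case $k=0$ is trivial. Assume (5) for some $k<K$. Fix $\theta$, and write $g=g(\theta)$, $H=H(\theta)$ and $\theta'=U(\theta)$.

Let $p=\mathbb E\,p_0(\xi)$ and $q=1-p$. We have $g=-\mathbb E[p_0a]$ and $H=\mathbb E[p_0(1-p_0)aa^\top]$. The triangle inequality and Jensen's inequality therefore give
$$\|g\|\le p,\qquad H\preceq pq\,I.$$
Moreover $g(\theta')=(I-\gamma\widetilde H)g$, where $\widetilde H$ is the average Hessian on the segment from $\theta$ to $\theta'$. Hence $\|g(\theta')\|\le\|g\|$.

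The chain rule gives
$$\nabla F_{k+1}(\theta)=(I-\gamma H)\nabla F_k(\theta'),$$
$$\nabla^2F_{k+1}(\theta)=(I-\gamma H)\nabla^2F_k(\theta')(I-\gamma H)-\gamma\nabla^3\mathcal L_\tau(\theta)[\nabla F_k(\theta')].$$
The first identity yields the gradient bound in (5) for $k+1$. In the second, use the induction hypothesis, (1), $\|\theta'-\theta\|\le\gamma p$ and $\|\nabla F_k(\theta')\|\le p$:
$$\begin{aligned}\nabla^2F_{k+1}(\theta)&\succeq c_ke^{-\gamma p}(I-\gamma H)H(I-\gamma H)-\gamma pH\\&\succeq\big[c_ke^{-\gamma p}(1-2\gamma pq)-\gamma p\big]H.\end{aligned}$$

Now $e^{-\gamma p}\ge e^{-\gamma}(1+\gamma q)$. Also $pe^{-\gamma p}\le e^{-\gamma}$, because $pe^{-\gamma p}$ is increasing in $p\in[0,1]$ when $\gamma\le1$. Thus
$$e^{-\gamma p}(1-2\gamma pq)\ge e^{-\gamma}(1-\gamma q).$$
The bracket is therefore at least
$$c_ke^{-\gamma}-\gamma q\,c_ke^{-\gamma}-\gamma p\ \ge\ c_ke^{-\gamma}-\gamma=c_{k+1}.$$
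This closes the induction.

**Part (b).** By continuity, choose $\rho\in(0,1)$ and linearly independent unit vectors $u,a\in\mathbb R^2$ such that $c':=c_K(\gamma\rho\,u^\top a)<c$. Take a single task with mass $\rho$ on $u$ and mass $w=1-\rho$ on $a$. It has $\nu>0$.

For any $\delta\in(0,1)$, independence of $u$ and $a$ provides a point $\theta^\circ$ as in Lemma A.1. Apply that lemma with $K$ steps and with zero steps. For $\|h\|\le2$,
$$(\mathcal L_M-c\bar{\mathcal L})(\theta^\circ+h)=\text{(affine in }h)+w\delta(c'-c)e^{-a^\top h}+O(\delta^2).$$
The second difference at $h=-a,0,a$ equals $w\delta(c'-c)(e+e^{-1}-2)+O(\delta^2)$. This is negative for small $\delta$. ∎

### A.2 Technical lemma

**Lemma A.1.** *Fix $K\ge0$ and $\gamma>0$. Consider a task without offsets that puts mass $\rho$ on the feature $u$, mass $w$ on the feature $a$, and the remaining mass on $0$. Let $\delta\in(0,1)$, and suppose*
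$$u^\top\theta^\circ=-2\ln(1/\delta),\qquad a^\top\theta^\circ=\ln(1/\delta).$$
*Then, for $\|h\|\le2$,*
$$\mathcal L_\tau\big(U^K(\theta^\circ+h)\big)=C-\rho\,u^\top h+w\delta\,c_K(\gamma\rho\,u^\top a)\,e^{-a^\top h}+O(\delta^2).$$
*Here $C$ does not depend on $h$, and the implied constant depends only on $K$ and $\gamma$.*

*Proof.* Write $U^k(\theta^\circ+h)=\theta^\circ+h_k$. Since $\|g\|\le1$, we have $\|h_k\|\le2+K\gamma$. For $v$ in that ball, use $\ell(z)=-z+\ell(-z)$ on the feature $u$, and $\ell(z)=e^{-z}+O(e^{-2z})$ together with the analogous expansion of $\ell'$. This gives
$$\mathcal L_\tau(\theta^\circ+v)=C_0-\rho\,u^\top v+w\delta e^{-a^\top v}+O(\delta^2),$$
$$-g(\theta^\circ+v)=\rho u+w\delta e^{-a^\top v}a+O(\delta^2).$$
Put $x=\gamma\rho\,u^\top a$. The second expansion gives $h_k=h+k\gamma\rho u+O(\delta)$, so $e^{-a^\top h_k}=e^{-kx}e^{-a^\top h}+O(\delta)$. Summing the $K$ steps,
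$$\rho\,u^\top h_K=\rho\,u^\top h+K\gamma\rho^2\|u\|^2+w\delta\,e^{-a^\top h}\,x\sum_{k<K}e^{-kx}+O(\delta^2).$$
Substitute these into the first expansion at $v=h_K$ and use (4). ∎

## B Convergence of Exact-MAML

### B.1 Proof of Theorem 2

Since $K\gamma\le\ln2$, Lemma B.2 gives the sample count and shows that $G$ is unbiased with $\|G\|\le1$.

Optimality of $\theta^\star$ gives $\langle\nabla\mathcal L_M(\theta^\star),\theta-\theta^\star\rangle\ge0$ for $\theta\in\Theta$. Integrating Theorem 1(a) along the segment from $\theta^\star$ to $\theta$, we get
$$\langle\nabla\mathcal L_M(\theta),\theta-\theta^\star\rangle\ge c_K\Delta(\theta)\qquad(\theta\in\Theta). \tag{6}$$
Part (a) follows from Lemma B.3 with $\lambda=c_K\mu$ and $\zeta=0$.

For part (b), let $e_t=\mathbb E\|\theta_t-\theta^\star\|^2$ and $\eta=D/\sqrt T$. Projection is nonexpansive and $\mathcal L_M$ is convex, so
$$2\eta\,\mathbb E[\mathcal L_M(\theta_t)-\mathcal L_M(\theta^\star)]\le e_t-e_{t+1}+\eta^2.$$
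Sum over $t$, use $e_1\le D^2$, and apply Jensen's inequality. The excess loss of $\bar\theta$ is at most $D^2/(2\eta T)+\eta/2=D/\sqrt T$. ∎

### B.2 Technical lemmas

**Lemma B.1.** *Let $K\gamma\le\ln2$ and $0\le k\le K$. Then $\mathrm{Coin}(\xi,k)$ returns $1$ with probability $p_k(\xi)$, and it draws at most three fresh comparisons in expectation.*

*Proof.* We use induction on $k$. For $k=0$ there are no trials and the claim is clear. For $k\ge1$, condition on $Y$. By Poisson thinning and the induction hypothesis, the number of vetoes in a round is Poisson with mean
$$\Lambda_Y=\gamma\sum_{j<k}\mathbb E_{\xi'}\big[p_j(\xi')\max\{0,(2Y-1)a^\top a'\}\big]\le k\gamma.$$
Each round therefore succeeds with probability at least $e^{-k\gamma}\ge1/2$.

Since $\theta^{(j+1)}-\theta^{(j)}=\gamma\,\mathbb E[p_j(\xi')a']$, we have $\Lambda_1-\Lambda_0=a^\top(\theta^{(k)}-\theta)$. The odds that the output is $1$ are thus
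$$\frac{p_0(\xi)\,e^{-\Lambda_1}}{(1-p_0(\xi))\,e^{-\Lambda_0}}=e^{-a^\top\theta-b}\,e^{-a^\top(\theta^{(k)}-\theta)}=\frac{p_k(\xi)}{1-p_k(\xi)}.$$

Let $n_k$ be one plus the supremum over $\xi$ of the expected number of fresh comparisons. The rounds are i.i.d., and each draws at most $\gamma\sum_{j<k}n_j$ comparisons in expectation. The number of rounds is a stopping time with mean at most $2$. Wald's identity gives $n_k\le1+2\gamma\sum_{j<k}n_j$, and hence
$$n_k\le(1+2\gamma)^k\le e^{2K\gamma}\le4.\qquad∎$$

**Lemma B.2.** *Let $K\gamma\le\ln2$. The vector $G$ in Algorithm 2 satisfies $\mathbb E[G\mid\theta_t]=\nabla\mathcal L_M(\theta_t)$ and $\|G\|\le1$. It uses fewer than nine comparisons in expectation.*

*Proof.* Condition on $\tau$ and $\theta_t$. By Lemma B.1, step 1 has mean $g(\theta^{(K)})$. In step 2, $\mathbb E[Y(1-Y')aa^\top]=H(\theta^{(k)})$. So stage $k$ multiplies $G$ by an independent random matrix with mean $I-\gamma H(\theta^{(k)})$. The final mean is
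$$\big(I-\gamma H(\theta^{(0)})\big)\cdots\big(I-\gamma H(\theta^{(K-1)})\big)\,g(\theta^{(K)})=\nabla(\mathcal L_\tau\circ U_\tau^K)(\theta_t).$$
Averaging over $\tau$ proves unbiasedness.

Each random matrix is $I$ or $I-aa^\top$, and so has norm at most one. This gives $\|G\|\le1$. The expected number of comparisons is at most $4+K\gamma(1+3+3)\le4+7\ln2<9$. ∎

**Lemma B.3.** *Let $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-G_t/(\lambda t))$ with $\|G_t\|\le1$. Suppose that, for some $\zeta\ge0$,*
$$\langle\mathbb E[G_t\mid\theta_t],\theta_t-\theta^\star\rangle\ge\lambda\|\theta_t-\theta^\star\|^2-\zeta.$$
*Then $\mathbb E\|\theta_{T+1}-\theta^\star\|^2\le1/(\lambda^2T)+2\zeta/\lambda$.*

*Proof.* With $e_t=\mathbb E\|\theta_t-\theta^\star\|^2$, expanding the square gives
$$e_{t+1}\le\Big(1-\frac2t\Big)e_t+\frac{2\zeta}{\lambda t}+\frac1{\lambda^2t^2}.$$
Hence $t^2e_{t+1}\le(t-1)^2e_t+2\zeta t/\lambda+1/\lambda^2$. Sum over $t\le T$ and divide by $T^2$. ∎

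## C Proof of Theorem 3

Put $h_0=\ell''(b_0)$ and $\delta=\sqrt{d/(6N)}$. The condition $N\ge\mu^{-2}$ gives $\delta\le h_0/(e\sqrt d)<1/2$.

For $v\in\{\pm1\}^d$, take a single task with offset $-b_0$ that gives the feature $\pm e_i$ probability $(1\pm v_i\delta)/(2d)$. Then $\mathbb E[aa^\top]=I/d$. The loss is $d^{-1}\sum_if_i(\theta_i)$, where
$$f_i(x)=\tfrac{1+v_i\delta}2\,\ell(x-b_0)+\tfrac{1-v_i\delta}2\,\ell(-x-b_0).$$
On $[-1,1]$ we have $h_0/e\le f_i''\le eh_0$, so Assumption 1 holds with the stated $\mu$.

Next, $f_i'(0)=-v_i\delta S(b_0)$ and $S(b_0)\in[1/2,1]$. The minimizer $x_i$ of $f_i$ therefore satisfies
$$\frac\delta{2eh_0}\le v_ix_i\le\frac{e\delta}{h_0}\le\frac1{\sqrt d}.$$
Thus $x=(x_1,\dots,x_d)$ lies in $\Theta$. It minimizes the task loss and is fixed by $U$, so it minimizes $\mathcal L_M$. By Theorem 1(a) it is the unique minimizer, that is, $\theta^\star=x$.

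If $v$ and $v'$ differ in one coordinate, the KL divergence of one comparison is
$$\frac\delta d\ln\frac{1+\delta}{1-\delta}\le\frac{3\delta^2}d.$$
By Wald's identity, the divergence between the laws of the algorithm's transcripts is at most $3N\delta^2/d=1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

For uniformly random $v$, it follows that $\Pr(v_i\widehat\theta_i\le0)\ge1/4$ for each $i$. The average squared error is then at least
$$\frac d4\cdot\frac{\delta^2}{4e^2h_0^2}=\frac1{96e^4\mu^2N}\ge\frac1{5300\,\mu^2N}.\qquad∎$$

## D Hardness above the threshold

### D.1 Proof of Theorem 4

Approximating the clique number $\omega$ of a graph within a factor of two is NP-hard [18]. Let the graph have $n$ vertices, with $n$ large, and a nonempty edge set $E$. We build an instance in dimension $d=n+1$. Implied constants depend only on $K$ and $\gamma$. By the chain rule, every meta-loss is $(1+\gamma/4)^K$-Lipschitz. So the claim about distance follows once we show that excess loss $O(n^{-17})$ is hard to achieve.

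**Step 1: parameters.** Choose rational $\rho_0\in(0,1)$ and $s\in(0,1/4]$ with $\gamma\rho_0(1-6s^2)>\gamma_K$. Set
$$c=-c_K\big(\gamma\rho_0(1-6s^2)\big)>0,\qquad w_0=\min\{1-\rho_0,\,1/(2c)\},\qquad r=\sqrt{1-4s^2},$$
$$\delta=n^{-4},\qquad\epsilon=n^{-9},\qquad M=\frac{\ln(1/\delta)}s,\qquad D=\sqrt{M^2+r^{-2}}.$$
The points of $\Theta$ with first coordinate $M$ are exactly the points $(M,x/r)$ with $x\in\mathbb R^n$ and $\|x\|\le1$.

**Step 2: edge tasks.** For $f\in\mathbb R^n$ with $\|f\|\le1$, let $\mathcal T(f,\rho,w)$ be the task of Lemma A.1 with
$$u=(-2s,\,rf),\qquad a=(s,\,rf).$$
Both features have norm at most one, and $u^\top a=1-6s^2$ when $\|f\|=1$. The lemma applies with $\theta^\circ=(M,0)$ and $h=(0,x/r)$. For this $h$ we have $u^\top h=a^\top h=f^\top x$.

For each edge $ij$, take eight tasks:

- the four tasks $\mathcal T\big((\pm e_i\pm e_j)/\sqrt2,\ \rho_0,\ w_0\big)$;
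- the four tasks $\mathcal T(\pm e_i/\sqrt2,\ 0,\ 2w_0c)$ and $\mathcal T(\pm e_j/\sqrt2,\ 0,\ 2w_0c)$.

Write $C_i=\cosh(x_i/\sqrt2)$. The linear terms cancel and $c_K(0)=1$. So the eight meta-losses sum to
$$\text{const}-4w_0c\,\delta\,(C_iC_j-C_i-C_j)+O(\delta^2).$$
Let $\Phi$ be the average meta-loss of all $8|E|$ tasks. With the function $P$ of Lemma D.1,
$$\Phi(M,x/r)=\text{const}-\frac{w_0c\,\delta}{64|E|}\,P(x)+O(\delta^2)\qquad(\|x\|\le1). \tag{7}$$

**Step 3: fixing the first coordinate.** Add a task with mass $S(1)$ on the feature $(1/M,0)$ and mass $S(-1)$ on $(-1/M,0)$. At $\theta=(tM,\theta')$ its loss is a function $\varphi(t)$ with $\varphi'(t)=S(t)-S(1)$.

An inner step multiplies $t-1$ by a factor in $[1-\gamma/(4M^2),1]$. For large $n$, the $K$ steps together multiply it by a factor in $[1/2,1]$. On $\Theta$ we have $|t|\le2$, and $\varphi''\ge1/10$ on $[-2,2]$. The meta-loss $\Psi$ of this task thus satisfies
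$$\Psi(\theta)\ge\varphi(1)+(t-1)^2/80,$$
with $\Psi(\theta)=\varphi(1)$ when $t=1$. Choose the task probabilities so that $\mathcal L_M=(1-\epsilon)\Psi+\epsilon\Phi$.

Given $\theta=(tM,\theta')\in\Theta$, let $\theta^\sharp=(M,\theta'')$, where $\theta''$ is the projection of $\theta'$ onto the ball of radius $1/r$. From $\|\theta'\|^2\le r^{-2}+M^2(1-t^2)$ we get $\|\theta'-\theta''\|\le M^2|t-1|$. Hence $\|\theta-\theta^\sharp\|\le2M^2|t-1|$, and
$$\mathcal L_M(\theta)-\mathcal L_M(\theta^\sharp)\ge\frac{(t-1)^2}{160}-O(\epsilon M^2|t-1|)\ge-O(\epsilon^2M^4)\ge-O(n^{-17}). \tag{8}$$

**Step 4: coverage and finite precision.** Mix every task with mass $n^{-18}$ of the uniform distribution on the coordinate vectors. Then round the features (toward zero), the probabilities and $D$ to a sufficiently large multiple of $\log n$ bits.

On the ball of radius $D+K\gamma+1$, task gradients change by $O(n^{-18})$ and task losses by $O(n^{-18}D)$. Since $K$ is fixed, $\mathcal L_M$ and its minimum change by $O(n^{-17})$. Each task is now uniform on a multiset of polynomial size. We also have $\nu\ge1/\mathrm{poly}(n)$ and $D=O(\log n)$, so $\kappa\le\mathrm{poly}(n)$.

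**Step 5: recovering the clique number.** Suppose an algorithm achieves expected excess loss $O(n^{-17})$. By Markov's inequality, with probability at least $2/3$ its output $\widehat\theta$ has excess loss $O(n^{-17})$. Project $\widehat\theta$ onto the unrounded ball if necessary. By Step 4 and (8), the point $\widehat\theta^\sharp=(M,\widehat x/r)$ has excess loss $O(n^{-17})=O(\epsilon\delta^2)$ for the unperturbed instance.

Let $P^\star=\max_{\|x\|\le1}P(x)$. Equation (7) gives
$$P(\widehat x)\ge P^\star-O(|E|\delta)\ge P^\star-\frac1{2n}.$$
By Lemma D.1 and $\omega\le n$,
$$\frac7{8\omega}\le1-P(\widehat x)\le\frac3{2\omega}.$$
This determines $\omega$ within a factor $12/7<2$ in randomized polynomial time, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### D.2 Technical lemma

The Motzkin–Straus theorem [17] states that, for $y\ge0$,
$$2\sum_{ij\in E}y_iy_j\le\Big(1-\frac1\omega\Big)\Big(\sum_iy_i\Big)^2.$$

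**Lemma D.1.** *Let $y_i=4(\cosh(x_i/\sqrt2)-1)$ and $P(x)=2\sum_{ij\in E}y_iy_j$. Then*
$$1-\frac1\omega\le\max_{\|x\|\le1}P(x)\le1-\frac7{8\omega}.$$

*Proof.* For $|x_i|\le1$, the power series gives $x_i^2\le y_i\le x_i^2+x_i^4/20$. Taking $x_i=\omega^{-1/2}$ on a maximum clique, and zero elsewhere, proves the lower bound.

For the upper bound, let $\Sigma=\sum_iy_i\le21/20$ and $Q=\Sigma^2-P(x)$. Then $Q\ge\sum_iy_i^2$, and $Q\ge\Sigma^2/\omega$ by Motzkin–Straus.

If $\Sigma\le1$, then $P(x)\le1-1/\omega$. If $\Sigma>1$, then $\Sigma-1\le\sum_ix_i^4/20\le Q/20$, so $\Sigma^2-1\le Q/8$. In that case
$$P(x)=\Sigma^2-Q\le1-\tfrac78Q\le1-\frac7{8\omega}.\qquad∎$$

## E Proof of Theorem 5

Fix $\theta\in\Theta$ and put $h=\theta-\theta^\star$. For a comparison, write $z=a^\top\theta+b$ and $y=a^\top h$. Let
$$V=\mathbb E\,\nabla\mathcal L_\tau(\theta-\gamma\widehat g)$$
be the mean FO-MAML direction. The sampled direction is an average of vectors of norm at most one.

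**Step 1: the bias.** For one task, let $g'=g(\theta-\gamma g)$, so $\|g'\|\le\|g\|$ as in Appendix A. The meta-gradient of the task is $(I-\gamma H)g'$. Hence the task's contribution to $\langle V-\nabla\mathcal L_M(\theta),h\rangle$ is
$$\gamma\,\mathbb E\big[\ell''(z)(a^\top g')\,y\big]+\mathbb E\big[\big(\ell'(z-\gamma a^\top\widehat g)-\ell'(z-\gamma a^\top g)\big)\,y\big].$$
In the second term, expand $\ell'$ around $z-\gamma a^\top g$. The linear term has mean zero, because $\widehat g$ is unbiased and independent of $(a,b)$. All intermediate points lie within $\gamma$ of $z$, and $\mathbb E\|\widehat g-g\|^2\le1/m$. The remainder therefore has mean at most $\tfrac12e^\gamma\ell''(z)\gamma^2/m$ in absolute value.

The contribution of the task is thus at most $\varepsilon_\tau\,\mathbb E[\ell''(z)|y|]$ in absolute value, where
$$\varepsilon_\tau=\gamma\|g\|+\gamma^2/m\le7/36.$$

**Step 2: absorbing the bias.** By the arithmetic–geometric mean inequality,
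$$\varepsilon_\tau|y|=\frac{\varepsilon_\tau y^2}{1+|y|}+\frac{\varepsilon_\tau|y|}{1+|y|}\le\frac13\cdot\frac{y^2}{1+|y|}+2\varepsilon_\tau^2.$$
By (2), $\mathbb E[\ell''(z)y^2/(1+|y|)]\le\Delta(\theta)$, where the expectation now includes the task. Using $\ell''\le1/4$, we obtain
$$|\langle V-\nabla\mathcal L_M(\theta),h\rangle|\le\tfrac13\Delta(\theta)+\gamma^2\,\mathbb E_\tau\|\nabla\mathcal L_\tau(\theta)\|^2+\gamma^4/m^2.$$
Each task loss is convex and $\tfrac14$-smooth, so co-coercivity gives
$$\mathbb E_\tau\|\nabla\mathcal L_\tau(\theta)\|^2\le2\sigma_\star^2+\tfrac12\Delta(\theta).$$
Combine these bounds with (6) and $c_1\ge1-2\gamma\ge2/3$. With $\zeta=2\gamma^2\sigma_\star^2+\gamma^4/m^2$,
$$\langle V,h\rangle\ge\Big(\frac23-\frac13-\frac1{72}\Big)\Delta(\theta)-\zeta\ge\frac\mu4\|h\|^2-\zeta.$$
Lemma B.3 with $\lambda=\mu/4$ proves the convergence bound.

**Step 3: the bound on $\sigma_\star$.** For each task,
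$$\|(I-\gamma H)g'-g\|\le\|g'-g\|+\gamma\|Hg'\|\le\gamma\|g\|/2.$$
If $\nabla\mathcal L_M(\theta^\star)=0$, averaging gives $\|\nabla\bar{\mathcal L}(\theta^\star)\|\le\gamma\sigma_\star/2$. In our units, the variance assumption of [1] bounds the variance of the task gradients by $(\sigma/2\beta)^2$. Hence $\sigma_\star^2\le(\sigma/2\beta)^2+\gamma^2\sigma_\star^2/4$, which rearranges to the claim. ∎
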